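# Harmonic measure and the essential order of convergence for multi-regression learning algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning rates are usually estimated through the dimension or the covering numbers of the input set. We show that these quantities do not determine the rate of polynomial regression, and we find the quantity that does. We consider least squares over bounded polynomials, ordinary polynomial least squares, and ridge regression with a fixed Gaussian kernel. The input distribution may be singular: it is comparable to any product of doubling measures on uniformly perfect sets. Under a sampling condition, we prove matching upper and lower bounds for the risk of each algorithm in terms of harmonic measure. For a self-similar Cantor distribution, the first algorithm misses the minimax rate by an exact power of $\log n$. For sufficiently smooth classes, the other two miss it by an exact power of $n$. One pressure equation gives both exponents. When the dimension is small, a bi-Lipschitz deformation of the distribution makes all three algorithms minimax. The main tool is a pointwise Jackson theorem for every uniformly perfect subset of the line.

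**Keywords** learning theory, rate of convergence, Jackson theorem, harmonic measure, intrinsic dimension

## 1 Introduction

How fast a given algorithm converges is a basic question of learning theory. In 1982, Stone [1] showed that $n^{-2k/(2k+s)}$ is the best possible squared error for regression functions of smoothness $k$ in $s$ variables. In 2002, Cucker and Smale [2] analyzed least squares by covering numbers. In 2012, Xu, Zhang and Cao [3] combined this method with Jackson operators and obtained the rate $(\log n/n)^{2k/(2k+s)}$ for least squares over uniformly bounded polynomials. They guessed that the logarithm can be removed, and they posed the problem of characterizing the essential order of convergence of the algorithm. In the worst case over all inputs, local Rademacher bounds [4] already remove the logarithm. Unconstrained least squares was studied by Cohen et al. [5] in 2013 and by Mourtada et al. [6] in 2021.

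For inputs of intrinsic dimension $t<s$, the benchmark is the faster rate $n^{-2k/(2k+t)}$. In 2011, Kpotufe [7] showed that nearest neighbor regression adapts to $t$. In 2021, Hamm and Steinwart [8] reached the benchmark, up to logarithms, on sets of box dimension $t$, using Gaussian kernels of shrinking width. For recent work in this direction see [9, 10].

These results do not give the essential order asked for in [3] when the input distribution is singular. A minimax lower bound applies to all algorithms at once, so it cannot show that a particular algorithm is slow. A bound in terms of the best approximation in $L_2(\nu)$ leaves the order of that approximation unknown.

In this paper we determine the essential order for a large class of distributions, for the algorithm of [3] and for two other standard algorithms (Theorems 1 and 2). Polynomials spend their degrees of freedom according to the harmonic measure of the support, whereas the error is weighted by the input distribution. The mismatch between the two measures decides the rate. For self-similar Cantor distributions the best orders are

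$$n^{-\frac{2k}{2k+t}}(\log n)^{\frac{2(ks-\gamma t)}{2k+t}}\qquad\text{and}\qquad n^{-\frac{2\gamma}{2\gamma+s}},$$

with and without the bound on the polynomials, the latter for $k$ above a threshold (Theorem 3). Here $\gamma<ks/t$ solves a pressure equation for harmonic measure. Thus the bound imposed in [3] changes the power of $n$.

Our Jackson theorem extends the classical estimate of Timan. Andrievskii [11] proved such an estimate for a class of infinite unions of intervals and showed that it fails for some regular compact sets. In [12] he studied piecewise analytic functions on compact subsets of the line. We know of no earlier version for all uniformly perfect sets.

Several of our tools are borrowed. Polynomial approximation of the Cauchy kernel goes back to Dzyadyk, and discretization of the equilibrium measure is classical [13]. Lemma A4 extends an inequality of Mastroianni and Totik [14] from intervals. The multiplicative structure of harmonic measure on Cantor sets is due to Carleson [15], and we use the theorems of [16–19] on its dimension. A related multifractal formula was proposed by Mantica [20] for quantum transport.

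## 2 Regression learning algorithms and upper bound for convergence rate

Let $X=[-1,1]^s$, and let $\boldsymbol z=\{(\boldsymbol x_l,y_l)\}_{l=1}^n$ be drawn independently from a distribution on $X\times[-M,M]$. Denote its marginal by $\nu$ and its regression function by $m$. We write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product.

For $k>0$ put $\ell=\lceil k\rceil-1$. The space $C^k(\mathbb R^s)$ consists of the functions whose derivatives up to order $\ell$ are bounded, and whose derivatives of order $\ell$ are Hölder continuous of order $k-\ell$. Let $\Theta$ be its ball of radius $M/8$.

Let $\mathcal H_d$ be the space of polynomials of degree at most $d$ in each variable, and let $\mathcal F_d=\{f\in\mathcal H_d:\|f\|_{C(X)}\le M/4\}$. Fix $\sigma>0$, and let $\|\cdot\|_\sigma$ be the reproducing kernel norm of $\exp(-|\boldsymbol x-\boldsymbol x'|^2/2\sigma^2)$. We consider

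$$\hat f\in\arg\min_{f\in\mathcal F_d}\|y-f\|_n^2,\tag{1}$$

$$\hat f\in\arg\min_{f\in\mathcal H_d}\|y-f\|_n^2,\qquad (d+1)^s\le n,\tag{2}$$

$$\hat f=\arg\min_f\ \big\{\|y-f\|_n^2+\lambda\|f\|_\sigma^2\big\}.\tag{3}$$

Algorithm (1) is that of [3]. To (3) we assign the degree $d$ for which $(d+1)^{-(d+1)}<\lambda\le d^{-d}$, with $d=0$ if $\lambda>1$. Any measurable choice of minimizer is allowed. The output $f_{\boldsymbol z}$ is $\hat f$ clipped to $[-M,M]$, which has no effect in (1). The risk is

$$\mathcal R(n,d)=\sup\boldsymbol E\|f_{\boldsymbol z}-m\|_\nu^2,$$

where the supremum is over all distributions with the *given* marginal $\nu$ and with $m\in\Theta$.

Write $B(x,u)=[x-u,x+u]$.

**Definition 1.** A probability measure $\mu$ with support $K\subset[-1/2,1/2]$ is *admissible*, with constant $A>1$, if

$$2\mu(B(x,u/A))\le\mu(B(x,u))\le A\,\mu(B(x,u/2)),\qquad x\in K,\ 0<u\le1.$$

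A nonempty compact set $E\subset[-1,1]$ is *uniformly perfect*, with constant $A$, if it meets $\{x':u/A\le|x'-x|\le u\}$ for all $x\in E$ and $0<u\le 1$.

The support of an admissible measure is uniformly perfect. Examples include doubling weights on an interval, Ahlfors regular measures, and strongly separated self-similar measures. Throughout we assume that

$$A^{-1}\mu_1\otimes\cdots\otimes\mu_s\le\nu\le A\,\mu_1\otimes\cdots\otimes\mu_s,$$

where each $\mu_i$ is admissible with support $K_i$.

**Definition 2.** Let $\omega_E$ be the equilibrium measure of a uniformly perfect set $E$, that is, the harmonic measure of $\mathbb C\setminus E$ with pole at infinity. For $x\in E$ and $q\ge1$, the *resolution* of $E$ at $x$ is

$$\rho_q(x;E)=\min\{u:\omega_E(B(x,u))=1/q\}.$$

For $E=[-1,1]$ this has the familiar order $\sqrt{1-x^2}/q+1/q^2$.

**Proposition 1.** Let $E_1,\dots,E_s$ be uniformly perfect with constant $A$. For every $f\in C^k(\mathbb R^s)$ and $d\ge1$ there is $p\in\mathcal H_d$ such that

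$$|f(\boldsymbol x)-p(\boldsymbol x)|\le C(A,k,s)\,\|f\|_{C^k}\max_i\rho_d(x_i;E_i)^k,\qquad\boldsymbol x\in E_1\times\cdots\times E_s.$$

The constraint in (1) acts as if the long gaps of $K_i$ were filled. For small $r>0$, form $K^{[r]}$ from $K$ as follows: in every component of $[-1,1]\setminus K$ of length at least $3r$, add the points at distance at least $r$ from $K$. Fix $\eta\in(0,1)$ and put

$$E_i=K_i^{[r]},\quad r=\frac{\delta\log n}{d}\quad\text{for (1)};\qquad\qquad E_i=K_i\quad\text{for (2) and (3)}.$$

The constant $\delta=\delta(A,k,s,\eta)>0$ is specified after Lemma A3. Define

$$\mathcal B_d=\sum_{i=1}^s\int\rho_d(x;E_i)^{2k}\,d\mu_i(x),\qquad D_d=\prod_{i=1}^s\big(d\cdot\omega_{E_i}(K_i)\big).$$

We impose the sampling condition

$$d\ge n^\eta,\qquad n\prod_{i=1}^s\inf_{x\in K_i}\mu_i\big(B(x,\rho_d(x;E_i))\big)\ge n^{\eta}.\tag{4}$$

Its second part says that every resolution cell receives many observations.

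Below, $c$ and $C$ denote positive constants independent of $n$, $d$ and $\lambda$, and $\asymp$ means equality up to such constants. We always take $n$ sufficiently large.

**Theorem 1.** Under (4), each of the algorithms (1)–(3) satisfies

$$\mathcal R(n,d)\le C\Big(\mathcal B_d+\frac{D_d}{n}\Big).$$

Proposition 1 and Theorem 1 are proved in the Appendix.

## 3 Lower bound and essential order of convergence

The next theorem, also proved in the Appendix, shows that Theorem 1 is sharp for each distribution and each degree satisfying (4).

**Theorem 2.** Under (4), each of the algorithms (1)–(3) satisfies

$$\mathcal R(n,d)\ge c\Big(\mathcal B_d+\frac{D_d}{n}\Big).$$

Moreover, $\mathcal R(n,d')\ge c\mathcal B_d-Cn^{-3}$ for all $d'\le d$. For (2) and (3), we also have $\mathcal R(n,d')\ge cD_d/n$ for all $d'\ge d$.

We now evaluate these bounds. For the rest of this section, all $\mu_i$ equal one measure $\mu$ with support $K$. We assume that $\mu$ is *$\tau$-regular* for some $0<\tau\le 1$, meaning that $\mu(B(x,u))\asymp u^\tau$ for $x\in K$ and $u\le1$. Put $\omega=\omega_K$, $t=s\tau$ and $L=\log n$.

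The minimax rate is then $n^{-2k/(2k+t)}$. The lower bound is the usual Assouad argument with $\asymp h^{-t}$ bumps of width $h=n^{-1/(2k+t)}$. Clipped least squares over piecewise polynomials of mesh $h$ attains it [6].

Let $\mathcal R^*(n)$ be the risk under the best tuning. For (2) the infimum is over all allowed $d$, and for (3) it is over all $\lambda>0$. For (1) it is over $d\le n^b$, where $b\in(1/(2k+t),1/t)$ is fixed.

Finally, fix $\beta\ge1$ such that $\mu(B)\ge c\,\omega(B)^\beta$ for all intervals $B$ centered on $K$. Such a $\beta$ exists by Lemma A1, and $\beta=2$ works for the uniform distribution on an interval. For (2) and (3), the second part of (4) holds whenever $d^{s\beta}\le cn^{1-\eta}$.

**Corollary 1.** Let $k>s(\beta-1)/2$. Algorithms (2) and (3) attain the minimax rate if and only if

$$\mu\ll\omega\quad\text{and}\quad d\mu/d\omega\in L_{1+2k/\tau}(\omega).\tag{5}$$

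If (5) fails, then $n^{2k/(2k+t)}\mathcal R^*(n)\to\infty$. This happens for every $\tau$-regular measure with $1/2\le\tau<1$.

*Proof.* Let $B_x=B(x,\rho_d(x;K))$. Since $\omega(B_x)=1/d$, regularity gives

$$\mathcal B_d\asymp d^{-2k/\tau}\Lambda_d,\qquad\Lambda_d=\int\Big(\frac{\mu(B_x)}{\omega(B_x)}\Big)^{2k/\tau}d\mu(x).$$

Under (5), $\Lambda_d$ is bounded, by the maximal theorem for $\omega$. Otherwise $\Lambda_d\to\infty$, by differentiation of measures and Fatou's lemma.

Take $d=\lceil C_0n^{\tau/(2k+t)}\rceil$. Then (4) holds for a small $\eta$ independent of $C_0$, and $D_d=d^s$. Under (5), Theorem 1 gives the minimax rate. If (5) fails, Theorem 2 shows that smaller degrees lose a factor tending to infinity, while larger degrees lose a factor $cC_0^s$. The constant $C_0$ is arbitrary.

For $1/2\le\tau<1$, Tolsa [18] proved that harmonic measure on a $\tau$-regular subset of the line is carried by a set of Hausdorff dimension less than $\tau$. Hence $\omega\perp\mu$. □

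For $0<a<1/2$, let $K_a$ be the Cantor set obtained from $[-1/2,1/2]$ by repeatedly keeping the two end subintervals of relative length $a$. Let $\mathcal I_j$ be the family of the $2^j$ intervals of generation $j$. The Cantor measure gives each of them mass $2^{-j}$. It is $\tau$-regular with $\tau=\log2/\log(1/a)$.

**Theorem 3.** Let $\mu$ be the Cantor measure on $K_a$. The equation

$$\lim_{j\to\infty}\frac1j\log\sum_{I\in\mathcal I_j}\mu(I)\,|I|^{2k}\,\omega(I)^{-2\gamma}=0\tag{6}$$

has a unique solution $\gamma$, and $k\le\gamma<ks/t$. For every $k>0$, algorithm (1) satisfies

$$\mathcal R^*(n)\asymp n^{-\frac{2k}{2k+t}}(\log n)^{\frac{2(ks-\gamma t)}{2k+t}}.$$

For $k>s(\beta-1)/2$, algorithms (2) and (3) satisfy

$$\mathcal R^*(n)\asymp n^{-\frac{2\gamma}{2\gamma+s}},$$

which is slower than the minimax rate by a power of $n$.

The proof uses the following comparison. Here $\phi_I$ is the increasing affine map of $[-1/2,1/2]$ onto $I$.

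**Lemma 1.** If $\mu$ is $\tau$-regular with $\tau<1$ and $r$ is small, then

$$\omega_{K^{[r]}}(B(x,u))\asymp r\,\frac{\omega(B(x,u))}{\omega(B(x,r))},\qquad x\in K,\ 0<u\le r.\tag{7}$$

If $K=K_a$ and $I\in\mathcal I_j$, then

$$\omega\big(B(\phi_I(x),|I|u)\big)\asymp\omega(I)\,\omega(B(x,u)),\qquad x\in K,\ 0<u\le1.\tag{8}$$

*Proof.* There is $\epsilon\in(0,1/2)$ such that every interval of length $r$ contains a point at distance more than $\epsilon r$ from $K$. Otherwise an interval of length $3r$ would have mass at least $c\epsilon^{\tau-1}r^\tau$, contradicting regularity for small $\epsilon$.

Hence the component $U$ of $\{z\in\mathbb C:\operatorname{dist}(z,K)<\epsilon r\}$ containing $x$ has diameter at most $3r$. By Lemmas A1 and A3, the Green functions satisfy $g_{K^{[r]}}\asymp r$ and $g_K\asymp\omega(B(x,r))$ on $\partial U$. Both vanish on $K$ and are harmonic in $U\setminus K$. By the maximum principle, their ratio has the same order throughout $U\setminus K$. Evaluating at $x+iu$ and using Lemma A1 gives (7) for $u<\epsilon r$. The remaining $u$ follow from Lemma A1(b).

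For (8), apply the same argument to $g_K\circ\phi_I$ and $g_K$ on $\{z:\operatorname{dist}(z,K)<(1-2a)/2\}$. On its boundary these functions have the orders $\omega(I)$ and $1$. □

*Proof of Theorem 3.* Put $W(I)=\mu(I)|I|^{2k}\omega(I)^{-2\gamma}$ and $Z_j=\sum_{I\in\mathcal I_j}W(I)$. By (8), $W(\phi_I(J))\asymp W(I)W(J)$, so $Z_{i+j}\asymp Z_iZ_j$. Therefore the limit $P(\gamma)$ in (6) exists, and $Z_j\asymp e^{jP(\gamma)}$.

Lemma A1 gives $c|I|\le\omega(I)\le C|I|^\alpha$. Thus $P$ is continuous and strictly increasing, and it tends to infinity. Since $P(0)<0$, it has a unique zero $\gamma$, at which $Z_j\asymp1$.

Let $\Pi$ be the family of maximal construction intervals with $\omega(I)\le1/q$. For $I\in\Pi$ we have $\omega(I)\asymp1/q$, and $\rho_q(\cdot\,;K)\asymp|I|$ on $I\cap K$. If $j(I)$ is the generation of $I$ and $j$ is large, then $Z_j\asymp\sum_{I\in\Pi}W(I)Z_{j-j(I)}$. Hence $\sum_{I\in\Pi}W(I)\asymp1$, that is,

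$$\int\rho_q(x;K)^{2k}d\mu(x)\asymp q^{-2\gamma}.\tag{9}$$

Since $\rho_q\le C/q$, we get $\gamma\ge k$. The measure $\omega$ is carried by a set of Hausdorff dimension less than $\tau$ [16, 17]. So $\Lambda_q\to\infty$ in the proof of Corollary 1, and (9) forces $\gamma<k/\tau=ks/t$.

For (2) and (3), we have $\mathcal B_d\asymp d^{-2\gamma}$ and $D_d=d^s$. The degree $d=\lceil n^{1/(2\gamma+s)}\rceil$ satisfies (4) for small $\eta$, because $s\beta<2\gamma+s$. Theorems 1 and 2 give the assertion.

For (1), cover $K$ with bounded overlap by $\asymp r^{-\tau}$ intervals of radius $r/2$ centered on $K$. From (7) and Lemma A1(b),

$$D_d\asymp r^{-t}L^s,\qquad\rho_d(x;K^{[r]})\ge crL^{-1/\alpha}\quad(x\in K).$$

Thus (4) holds for $n^\eta\le d\le n^b$ when $\eta$ is small.

Choose $j$ with $a^j\le r<a^{j-1}$. By (7) and (8),

$$\rho_d(\phi_I(x);K^{[r]})\asymp r\rho_L(x;K),\qquad I\in\mathcal I_j,\ x\in K.$$

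So (9) gives $\mathcal B_d\asymp r^{2k}L^{-2\gamma}$, and

$$\mathcal R(n,d)\asymp r^{2k}L^{-2\gamma}+r^{-t}L^s/n.\tag{10}$$

The minimum occurs at $r^{2k+t}\asymp L^{s+2\gamma}/n$ and has the stated order. By Theorem 2, degrees below $n^\eta$ do no better. □

**Corollary 2.** For every sufficiently small $a$, there is a bi-Lipschitz image $\mu$ of the Cantor measure on $K_a$ for which all three algorithms satisfy $\mathcal R^*(n)\asymp n^{-2k/(2k+t)}$, for every $k>0$.

*Proof.* For small $a$, David, Jeznach and Julia [19] constructed a bi-Lipschitz image of $K_a$ in the line whose equilibrium measure is the image of the Cantor measure. Rescale it into $[-1/2,1/2]$. Then $\beta=1$ and (5) holds, so Corollary 1 applies to (2) and (3).

For (1), formula (7) gives $\rho_d(x;K^{[r]})\asymp rL^{-1/\tau}$ and $D_d\asymp r^{-t}L^s$. Hence (10) holds with $k/\tau$ in place of $\gamma$, and the logarithm cancels. □

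## 4 Conclusions

We have proved that, under (4), the three algorithms have the essential order

$$\mathcal R(n,d)\asymp\sum_{i=1}^s\int\rho_d(x;E_i)^{2k}d\mu_i(x)+\frac{d^s}{n}\prod_{i=1}^s\omega_{E_i}(K_i).$$

This answers the problem of [3] for the distributions considered here. Theorem 3 and Corollary 2 exhibit two bi-Lipschitz equivalent distributions with the same minimax rate, on which the same algorithms converge at different rates. No analysis based only on the dimension of the inputs, or on the order of their covering numbers, can therefore give the essential order.

Two restrictions remain. We have not treated the undersampled range where (4) fails, and this is the reason for the threshold on $k$ and for the bound $d\le n^b$. We have also assumed a product structure. For general supports, we expect the pluricomplex Green function to take the place of the Green functions used here.

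## Appendix

### 1 Approximation of Jackson type on uniformly perfect sets

Let $E$ be uniformly perfect with constant $A$. In this part, constants depend on $E$ only through $A$. Put

$$g(z)=g_E(z)=\int\log|z-x|\,d\omega_E(x)-\log\operatorname{cap}E,$$

$$G(x,u)=\max_{|z-x|\le u}g(z),\qquad\Omega(x,u)=\omega_E(B(x,u)).$$

We use three classical facts.

- The Green function $g$ is continuous, vanishes on $E$, and is positive and harmonic elsewhere. The measure $\omega_E$ has no atoms.
- Polynomials satisfy the Bernstein–Walsh inequality $|p(z)|\le\|p\|_{C(E)}e^{g(z)\deg p}$ [13].
- Uniform perfectness implies the capacity density condition [21], and hence Hölder decay at the boundary [22]. That is, for some $\alpha=\alpha(A)\in(0,1]$,

$$G(x,u)\le C(u/R)^\alpha G(x,R),\qquad x\in E,\ 0<u\le R\le20.\tag{A1}$$

**Lemma A1.** Let $x\in E$ and $0<u\le R\le20$. Then:

(a) $\Omega(x,u)\asymp G(x,u)\asymp g(x+iu)$.

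(b) $c(R/u)^\alpha\le\Omega(x,R)/\Omega(x,u)\le CR/u$.

(c) If $|z|\le3$ and $x^*\in E$ is nearest to $z$, then $g(z)\asymp\Omega(x^*,|z-x^*|)\ge c|z-x^*|$.

*Proof.* Since $E$ is real, $g(z)$ is even in $\operatorname{Im}z$ and increases with $|\operatorname{Im}z|$. By Harnack's inequality in the upper half-plane, both $G(x,u)$ and the mean $J(u)$ of $g$ over $|z-x|=u$ are comparable to $g(x+iu)$.

Jensen's formula gives $J(u)=\int_0^u\Omega(x,v)\,dv/v$. Hence $\Omega(x,u)\le J(eu)\le Cg(x+iu)$. By (A1), $J(\epsilon u)\le J(u)/2$ for a fixed small $\epsilon$. Therefore $J(u)\le2\Omega(x,u)\log(1/\epsilon)$, which proves (a).

Part (b) follows from (a), (A1) and Harnack's bound $g(x+iR)\le(R/u)g(x+iu)$.

For (c), put $h=|z-x^*|$. A vertical segment followed by a horizontal one joins $z$ to one of the points $x^*\pm ih$. This path has length at most $2h$ and stays at distance at least $h$ from $E$. Apply Harnack's inequality, and then (a) and (b). □

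Write $\rho=\rho_q(\cdot\,;E)$. It is 1-Lipschitz by its definition. By Lemma A1(b), $\rho_{2q}\asymp\rho_q$ and $cq^{-1/\alpha}\le\rho\le C/q$. Also

$$c(R/\rho(x))^\alpha\le q\,\Omega(x,R)\le CR/\rho(x),\qquad\rho(x)\le R\le20.\tag{A2}$$

Let $x,x'\in E$ and $|x-x'|+\rho(x')\le R\le10$. Then $R\ge\rho(x)$ and $\Omega(x,R)\le\Omega(x',2R)$, so

$$R/\rho(x)\le C\big(R/\rho(x')\big)^{1/\alpha}.\tag{A3}$$

The next lemma supplies the substitute for the Jackson kernel.

**Lemma A2.** Let $N>0$, let $q\ge1$ be an integer, and let $|z|\le3$. There is a polynomial $P_z$ of degree at most $q$, real if $z$ is real, such that

$$P_z(z)=1,\qquad|P_z(x)|\le C_N\Big(1+\frac{|x-z|}{\rho(x)}\Big)^{-N}\quad(x\in E).$$

*Proof.* For bounded $q$, take $P_z=1$. So assume that $q$ is large.

Put $\Phi(x)=q\,\omega_E((-\infty,x])$. Choose $\zeta_j\in E$ with $\Phi(\zeta_j)=j-1/2$ for $1\le j\le q$, and let

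$$Q(z)=\prod_j(z-\zeta_j),\qquad U=\log|Q|-qg.$$

The function $F(x)=\#\{j:\zeta_j\le x\}-\Phi(x)$ satisfies $|F|\le1/2$. For $z'\notin E$, integrate by parts on $\{x\in\mathbb R:|x-z'|\ge\operatorname{dist}(z',E)\}$, which is the whole line or two half-lines. This gives

$$|\nabla U(z')|=\Big|\int\frac{dF(x)}{z'-x}\Big|\le\frac{C}{\operatorname{dist}(z',E)}.\tag{A4}$$

Thus $e^U$ varies at most by a fixed power of the ratio of scales. We overcome this power by deleting a bounded number of zeros.

Let $x^*\in E$ be nearest to $z$, and let $h=|z-x^*|$. By symmetry, assume $\operatorname{Im}z\ge0$.

*Case 1: $h\ge\rho(x^*)$.* Let $N_1$ be a number to be chosen, and let $Z$ be the set of zeros of $Q$ in $B(x^*,A_1\rho(x^*))$. By (A2), we can fix $A_1\ge2$ so that $N_1\le\#Z\le CA_1$. Put

$$\tilde Q=Q\Big/\prod_{\zeta\in Z}(\,\cdot-\zeta),\qquad P_z=\tilde Q/\tilde Q(z).$$

For $x\in E$ set

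$$z'=x+i\rho(x),\qquad R=|x-x^*|+h,\qquad T=R/\rho(x^*),\qquad H=h/\rho(x^*).$$

Then $T\ge H\ge1$. As $\tilde Q$ has only real zeros,

$$|P_z(x)|\le|P_z(z')|=e^{U(z')-U(z)}\,e^{qg(z')-qg(z)}\prod_{\zeta\in Z}\frac{|z-\zeta|}{|z'-\zeta|}.$$

We bound the three factors in turn.

For the first, integrate (A4) from $z'$ through $x+iR$, $x^*+iR$ and $x^*+ih$ to $z$, ending with the path used in Lemma A1(c). By (A3),

$$|U(z')-U(z)|\le C\Big(1+\log\frac R{\rho(x)}+\log\frac Rh\Big)\le C+C_1\log T,$$

where $C_1$ does not depend on $N_1$.

For the second, Lemma A1 and (A2) give $qg(z')\le C$ and $qg(z)\ge cH^\alpha$.

For the third, let $\zeta\in Z$. By (A3),

$$2|z'-\zeta|\ge|x-\zeta|+\rho(x)\ge\rho(\zeta)\ge c\rho(x^*).$$

Since $|x-x^*|\le|z'-\zeta|+A_1\rho(x^*)$, it follows that $|z'-\zeta|\ge c(|x-x^*|+\rho(x^*))\ge cR/H$. Also $|z-\zeta|\le Ch$. So each quotient in the product is at most $CH^2/T$.

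Altogether,

$$|P_z(x)|\le CT^{C_1-N_1}H^{2\#Z}e^{-cH^\alpha}\le CT^{C_1-N_1}.$$

By (A3), $1+|x-z|/\rho(x)\le2R/\rho(x)\le CT^{1/\alpha}$. It suffices to take $N_1\ge C_1+N/\alpha$.

*Case 2: $h<\rho(x^*)$.* Apply Case 1 to $z^*=x^*+i\rho(x^*)$. In the open disc of radius $2\rho(x^*)$ about $x^*$, the polynomial $P_{z^*}$ has no zeros. It is bounded there by a constant $C$, by the Bernstein–Walsh inequality and Lemma A1. Harnack's inequality for $\log(C/|P_{z^*}|)$ gives $|P_{z^*}(z)|\ge c$. Since $|x-z|\le2|x-z^*|$ for real $x$, the polynomial $P_z=P_{z^*}/P_{z^*}(z)$ has the required properties. □

Only finitely many sets $Z$ occur, so $P_z$ can be chosen measurably in $z$.

*Proof of Proposition 1.* Let $\|f\|_{C^k}\le1$. The Littlewood–Paley decomposition gives $f=\sum_{j\ge0}f_j$, where $f_j$ is entire of exponential type at most $2^j$ in each variable and $\|f_j\|_{C(\mathbb R^s)}\le C2^{-jk}$. Consequently $|f_j(\boldsymbol z)|\le C2^{-jk}$ whenever all $|\operatorname{Im}z_i|\le2^{-j}$.

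Let $\Gamma_j$ be the boundary of the rectangle $|\operatorname{Re}z|\le2$, $|\operatorname{Im}z|\le2^{-j}$. Take $P^{(i)}_z$ from Lemma A2 for $E_i$, with $q=d$ and $N>k$. Define

$$p_j(\boldsymbol x)=\frac1{(2\pi \mathrm i)^s}\int_{\Gamma_j^s}f_j(\boldsymbol z)\prod_{i=1}^s\frac{1-P^{(i)}_{z_i}(x_i)}{z_i-x_i}\,d\boldsymbol z.$$

This is a polynomial of degree at most $d$ in each variable.

Fix $\boldsymbol x\in E_1\times\cdots\times E_s$, and let $\bar\rho=\max_i\rho_d(x_i;E_i)$. Splitting $\Gamma_j$ dyadically by the distance to $x_i$, we obtain

$$\int_{\Gamma_j}\frac{|P^{(i)}_z(x_i)|}{|z-x_i|}\,|dz|\le C\psi(2^j\bar\rho),\qquad\psi(v)=\sum_{l\ge0}(1+2^l/v)^{-N}.$$

Here $\psi(v)\le Cv^N$ for $v\le1$, and $\psi(v)\le C\log(2v)$ for $v\ge1$.

Expand the product defining $p_j$, and apply Cauchy's formula in each variable where the term $1$ is chosen. This gives

$$|f_j(\boldsymbol x)-p_j(\boldsymbol x)|\le C2^{-jk}\big(\psi(2^j\bar\rho)+\psi(2^j\bar\rho)^s\big).$$

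The sum over $j$ is at most $C\bar\rho^k$. The series $\sum_j p_j$ converges uniformly on $E_1\times\cdots\times E_s$, and hence to a polynomial of degree at most $d$ in each variable. Its real part is the required $p$. □

### 2 A local inequality for polynomials

Let $\mu$ be admissible with support $K$.

**Lemma A3.** For small $r$, the set $E=K^{[r]}$ is uniformly perfect with constant $16A$. There is $C_2=C_2(A)$ such that $g_E(z)\le C_2r$ whenever $z\in[-1,1]$ or $\operatorname{dist}(z,K)\le r$. If $\operatorname{dist}(z,K)\le r/2$, then $g_E(z)\ge c\operatorname{dist}(z,K)$.

*Proof.* Uniform perfectness needs checking only at a point $x$ of an added interval, whose length $l$ is at least $r$. For radii $u\le8Al$, that interval contains a suitable point. For $u>8Al$, apply the uniform perfectness of $K$, with radius $u/2$, at a point of $K$ within $2l$ of $x$.

Let $G_0=\max_{[-1,1]}g_E$. By the maximum principle,

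$$g_E(z)\le G_0+g_{[-1,1]}(z)\le G_0+C\operatorname{dist}(z,K).$$

The value $G_0$ is attained within $2r$ of $K$. So (A1) gives $G_0\le C(r/R)^\alpha(G_0+CR)$. Taking $R$ to be a large multiple of $r$ yields $G_0\le Cr$, and the upper bounds follow. The lower bound is Lemma A1(c). □

We now fix $\delta=\eta\min(1,k)/(8sC_2)$. In the setting of (1), the Bernstein–Walsh inequality in each variable gives

$$\|p\|_{C(X)}\le n^{\eta\min(1,k)/8}\,\|p\|_{C(E_1\times\cdots\times E_s)},\qquad p\in\mathcal H_d.\tag{A5}$$

Admissibility gives $\mu(B(x,u))\le Cu^c$. Since $\rho_d\le C/d$, condition (4) implies $d\le n^C$.

We treat two settings together:

- $E=K$ and $\mu'=\mu$;
- $E=K^{[r]}$ and $\mu'=\mu+n^{-4}dx|_{[-1,1]}$, where $r=\delta\log n/d$ and $n^\eta\le d\le n^C$.

Put $\rho=\rho_d(\cdot\,;E)$ and $w(x)=\mu(B(x,\rho(x)))$. In the second setting, $\rho\le C/d<r$.

**Lemma A4.** Every real polynomial $p$ of degree at most $2d$ satisfies

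$$w(x)\,p(x)^2\le C\int p^2d\mu',\qquad x\in K.$$

*Proof.* Normalize so that $\sup_Kwp^2=1$, and choose $x_0\in K$ with $w(x_0)p(x_0)^2\ge1/2$. We must show that $\int p^2d\mu'\ge c$. In the second setting we may assume $\|p\|_{C[-1,1]}\le n^2(2d+1)$. Otherwise Nikolskii's inequality $\|p\|_{C[-1,1]}^2\le(2d+1)^2\int_{-1}^1p^2dx$ finishes the proof.

Let $|z-x_0|\le\rho(x_0)/2$ and $x\in K$. Since $\rho$ is 1-Lipschitz, $|x-x_0|\le2|x-z|+\rho(x)$. The doubling property then gives

$$w(x_0)\le C\big(1+|x-z|/\rho(x)\big)^{C}w(x).$$

So Lemma A2, with $q=d$ and $N$ large, shows that $v=c\,w(x_0)^{1/2}pP_z$ satisfies $|v|\le1$ on $K$. Its degree is at most $3d$.

We claim that $\log|v(z)|\le Cd\,g_E(z)$. In the first setting this is the Bernstein–Walsh inequality. In the second, $|v|\le n^C$ on $E$. By Bernstein–Walsh and Lemma A3, $|v|\le n^C$ also on $U=\{z':\operatorname{dist}(z',K)\le r/2\}$. On $\partial U$ we have $d\,g_E\ge c\log n$. Thus $\log|v|\le Cd\,g_E$ on $K\cup\partial U$. By the maximum principle this holds on $U$, which contains $z$.

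By Lemma A1(a), $d\,g_E(z)\le C$. Hence $|p|\le Cw(x_0)^{-1/2}$ on the disc $|z-x_0|\le\rho(x_0)/2$. Cauchy's estimate for $p'$ now gives $|p|\ge w(x_0)^{-1/2}/2$ on $B(x_0,c\rho(x_0))$. This interval has $\mu$-measure at least $cw(x_0)$, which proves the lemma. □

By Vitali's lemma, there are disjoint intervals $B(\zeta_j,\rho_j)$, with $\zeta_j\in K$ and $\rho_j=\rho(\zeta_j)$, whose fivefold dilates cover $K$. Each carries $\omega_E$-mass $1/d$, all of it on $K$. So their number is at most $d\cdot\omega_E(K)$. On the part of $K$ in the $j$th dilate, (A3) and doubling give $\rho\asymp\rho_j$ and $w\asymp w(\zeta_j)$. Therefore

$$\int\frac{d\mu}{w}\le Cd\cdot\omega_E(K),\qquad\int\rho^{2k}d\mu\le C\sum_j\rho_j^{2k}w(\zeta_j).\tag{A6}$$

### 3 Proofs of Theorems 1 and 2

Assume (4). Put $\boldsymbol K=K_1\times\cdots\times K_s$, $\xi_l=y_l-m(\boldsymbol x_l)$, $e_\sigma(\boldsymbol x)=e^{-|\boldsymbol x|^2/2\sigma^2}$ and $d_0=\lfloor d/(2s)\rfloor$. We first reduce (3) to polynomials.

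**Lemma A5.** In (3), every $f$ with $\lambda\|f\|_\sigma^2\le M^2$ lies within $n^{-4}$ of $\mathcal H_{2d}$ in $C(X)$. Every $p\in\mathcal H_{d_0}$ satisfies $\lambda\|e_\sigma p\|_\sigma^2\le n^{-6}\|p\|_{C(\boldsymbol K)}^2$.

*Proof.* The functions $e_\sigma(\boldsymbol x)\boldsymbol x^{\boldsymbol j}/(\sigma^{|\boldsymbol j|}\sqrt{\boldsymbol j!})$ form an orthonormal basis of the Gaussian space [23]. Hence $f$ is entire, with $|f(\boldsymbol z)|\le\|f\|_\sigma e^{|\operatorname{Im}\boldsymbol z|^2/\sigma^2}$.

Apply Cauchy's estimates on the polydisc of radius $\sqrt d$. On $X$, the Taylor terms of total degree above $2d$ sum to at most $C^dd^{-d}\|f\|_\sigma\le C^dd^{-d/2}$.

By the Bernstein–Walsh inequality, the coefficients of $p$ are at most $C^d\|p\|_{C(\boldsymbol K)}$. So $\|e_\sigma p\|_\sigma^2\le C^dd^{d/2}\|p\|^2_{C(\boldsymbol K)}$. Both claims follow from $d\ge n^\eta$. □

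Let $\mathcal G$ be $\mathcal F_d$, $\mathcal H_d$ or $\{f:\lambda\|f\|_\sigma^2\le M^2\}$ for (1), (2) or (3), respectively. It contains $0$ and $\hat f$. The *penalty* of $f$ means $\lambda\|f\|_\sigma^2$ in (3), and zero otherwise. Let $w_i$ and $\mu_i'$ be the objects of part 2 for $\mu_i$.

**Lemma A6.** There are a random variable $\Xi\ge0$ with $\boldsymbol E\Xi^2\le CD_d/n$, and an event $\mathcal A$ of probability at least $1-n^{-2}$ depending only on the inputs, such that all $f\in\mathcal G-\mathcal G$ satisfy the following.

(a) $|\langle\xi,f\rangle_n|\le\Xi\,(\|f\|_\nu+Cn^{-2})+Cn^{-4}$.

(b) On $\mathcal A$, $\ \|f\|_\nu^2+n^{\eta-1}\|f\|_{C(\boldsymbol K)}^2\le C(\|f\|_n^2+n^{-4})$.

(c) If $\zeta\in K_i$ and $J\subset B(\zeta,\rho_d(\zeta;E_i))$ is an interval, then

$$\int_{x_i\in J}f^2d\nu\le C\frac{\mu_i(J)}{w_i(\zeta)}\|f\|_\nu^2+Cn^{-4}.$$

*Proof.* Put $\nu''=\bigotimes_i\mu_i'-\bigotimes_i\mu_i$ and $\nu'=\nu+\nu''$. The measure $\nu''$ has mass at most $Cn^{-4}$ in (1), and it vanishes in (2) and (3). So each $f\in\mathcal G-\mathcal G$ is within $2n^{-4}$, on $X$, of some $p\in\mathcal H_{2d}$ with $\|p\|_{\nu''}^2\le Cn^{-4}$.

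Apply Lemma A4 to $p$ in the $i$th variable and integrate. Since $w_i\asymp w_i(\zeta)$ on $J\cap K_i$, this gives (c).

Let $\{\varphi_j\}$ be an orthonormal basis of $\mathcal H_{2d}$ in $L_2(\nu')$. Lemma A4, applied in each variable in turn, gives

$$\kappa(\boldsymbol x):=\sum_j\varphi_j(\boldsymbol x)^2=\sup_{p\in\mathcal H_{2d}\setminus\{0\}}\frac{p(\boldsymbol x)^2}{\|p\|_{\nu'}^2}\le\frac{C}{\prod_iw_i(x_i)},\qquad\boldsymbol x\in\boldsymbol K.$$

Thus $\kappa\le Cn^{1-\eta}$ on $\boldsymbol K$ by (4), and $\int\kappa\,d\nu\le CD_d$ by (A6).

Set $\Xi^2=\sum_j\langle\xi,\varphi_j\rangle_n^2$. Then $\boldsymbol E\Xi^2\le4M^2n^{-1}\int\kappa\,d\nu$, and (a) follows from the Cauchy–Schwarz inequality.

For (b) we use the matrix Chernoff inequality [24], as in [5]. Consider $n$ independent positive semidefinite matrices of order $N$, with identity mean and norm at most $R$. Their average has least eigenvalue at least $1/2$, except with probability at most $Ne^{-n/(8R)}$.

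Apply this to the quadratic forms $p\mapsto p(\boldsymbol x_l)^2+\|p\|_{\nu''}^2$, with $N\le n^C$ and $R\le Cn^{1-\eta}$. On the resulting event $\mathcal A$,

$$\|p\|_{\nu'}^2\le2\|p\|_n^2+2\|p\|_{\nu''}^2,\qquad p\in\mathcal H_{2d}.$$

Together with the bound on $\kappa$, this proves (b). □

*Proof of Theorem 1.* We first find $f^*\in\mathcal G$ with penalty at most $n^{-4}$ and $\|f^*-m\|_\nu^2\le C\mathcal B_d$.

For (2), use Proposition 1.

For (3), apply Proposition 1 with degree $d_0$ to $m/e_\sigma$, smoothly cut off outside $X$. Multiply the result by $e_\sigma$, and use Lemma A5 and $\rho_{d_0}\asymp\rho_d$.

For (1), let $f^*$ be given by Proposition 1 for the sets $E_i$, and let $p$ be given by it for the sets $[-1,1]$. Then $|p-m|\le Cd^{-k}$ on $X$, and $|f^*-p|\le Cd^{-k}$ on $E_1\times\cdots\times E_s$. By (A5),

$$\|f^*\|_{C(X)}\le M/8+Cd^{-k}n^{\eta k/8}\le M/4.$$

So $f^*\in\mathcal F_d$.

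Let $\Delta=\hat f-f^*$. The minimizing property of $\hat f$ gives

$$\|\Delta\|_n^2\le2\langle\xi,\Delta\rangle_n+2\|m-f^*\|_n\|\Delta\|_n+n^{-4}.$$

By Lemma A6(a) and (b), on $\mathcal A$ we obtain

$$\|\Delta\|_\nu^2\le C\big(\Xi^2+\|m-f^*\|_n^2+n^{-4}\big).$$

Clipping does not increase the error, and outside $\mathcal A$ the squared error of $f_{\boldsymbol z}$ is at most $4M^2$. Since $D_d\ge1$, taking expectations proves the theorem. □

*Proof of Theorem 2.* Let the noise take the values $\pm M/2$ with equal probabilities, independently of the inputs.

*Step 1: the term $\mathcal B_d$.* Fix a coordinate $i$, and take the intervals $B(\zeta_j,\rho_j)$ of (A6) for $\mu_i$. By (4) there are at most $n$ of them. Let $\varphi$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-1/2,1/2]$. For a small $\epsilon>0$, put

$$b_j(\boldsymbol x)=c\,(\epsilon\rho_j)^k\varphi\Big(\frac{x_i-\zeta_j}{\epsilon\rho_j}\Big),\qquad S_j=\{\boldsymbol x:|x_i-\zeta_j|\le\epsilon\rho_j\}.$$

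For small $c$, every sum $m=\sum_j\pm b_j$ lies in $\Theta$.

Consider two such sums differing only in the $j$th sign, with the same inputs and the same noise. Let $\Delta$ be the difference of the two minimizers, and let $e_+$ and $e_-$ be the errors of the two clipped outputs.

The fitted values are a 1-Lipschitz function of $y$ in the empirical norm. Indeed, they are a projection onto a closed convex set in (1) and (2), and a linear contraction in (3). Hence $\|\Delta\|_n\le2\|b_j\|_n$.

By admissibility, $\mu_i(B(\zeta_j,\epsilon\rho_j))\le C\epsilon^cw_i(\zeta_j)$. So, by Lemma A6(b) and (c), we can fix $\epsilon$ such that

$$\boldsymbol E\Big[1_{\mathcal A}\int_{S_j}\Delta^2d\nu\Big]\le\tfrac12\|b_j\|_\nu^2+Cn^{-4}.$$

Clipping is 1-Lipschitz, so $4b_j^2\le3(e_+^2+e_-^2+\Delta^2)$ pointwise. As $\mathcal A$ has probability at least $3/4$,

$$\boldsymbol E\int_{S_j}(e_+^2+e_-^2)\,d\nu\ge\tfrac12\|b_j\|_\nu^2-Cn^{-4}.$$

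By doubling, $\|b_j\|_\nu^2\ge c\rho_j^{2k}w_i(\zeta_j)$. Average over all signs, sum over the disjoint sets $S_j$, and use (A6). Choosing the coordinate with the largest term in $\mathcal B_d$, we get

$$\mathcal R(n,d)\ge c\mathcal B_d-Cn^{-3}.$$

This argument uses only the Lipschitz property and Lemma A6(b), (c). At a smaller degree, the minimizers still lie in $\mathcal F_d$, in $\mathcal H_d$, or within $n^{-4}$ of $\mathcal H_{2d}$. So the same bound holds for all $d'\le d$.

*Step 2: a subspace on which the noise can be fitted.* We choose a space $V$ with $\dim V\ge cD_d$. For (2) take $V=\mathcal H_d$, and for (3) take $V=e_\sigma\mathcal H_{d_0}$.

For (1), fix $i$ and let $\Phi(x)=d\cdot\omega_{E_i}((-\infty,x])$. Choose a maximal set of nodes $\zeta_j\in K_i$ whose $\Phi$-values are $A_2$-separated. Since $\Phi$ maps the measure $d\cdot\omega_{E_i}$ to Lebesgue measure on $[0,d]$, there are at least $d\cdot\omega_{E_i}(K_i)/(2A_2)$ nodes. By Lemma A2 and (A2),

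$$|P_{\zeta_j}(x)|\le C\big(1+|\Phi(x)-\Phi(\zeta_j)|\big)^{-2},\qquad x\in E_i.$$

For a large constant $A_2$, the matrix $(P_{\zeta_j}(\zeta_{j'}))$ has unit diagonal, and its off-diagonal absolute row and column sums are at most $1/2$. Also $\sum_j|P_{\zeta_j}|\le C$ on $E_i$. So the $P_{\zeta_j}$ are linearly independent, and every $v$ in their span satisfies $\|v\|_{C(E_i)}\le C\max_j|v(\zeta_j)|$.

Let $V$ be the tensor product of these $s$ spans, and let $\mathcal N\subset\boldsymbol K$ be the product of the sets of nodes. By (A5),

$$\|v\|_{C(X)}\le Cn^{\eta/8}\max_{\mathcal N}|v|,\qquad v\in V.\tag{A7}$$

In all three cases, an element $v\in V$ with $\|v\|_{C(\boldsymbol K)}=n^{-\eta/4}$ belongs to $\mathcal G$. Apply Lemma A6(b) to it and rescale. On $\mathcal A$ this gives

$$\|v\|_{C(\boldsymbol K)}^2\le Cn^{1-\eta}\|v\|_n^2,\qquad v\in V.\tag{A8}$$

*Step 3: the term $D_d/n$.* Take $m=0$, and condition on inputs in $\mathcal A$. Let $v$ be the least squares fit to $\xi$ from $V$. Then $\|v\|_n\le M/2$, and the conditional mean of $\|v\|_n^2$ is $M^2\dim V/(4n)$.

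We claim that, with conditional probability at least $1-n^{-2}$, $v$ lies in $\mathcal G$ and has penalty at most $n^{-4}$. This is clear for (2). For (3) it follows from (A8) and Lemma A5.

For (1), (A8) shows that at each point of $\mathcal N$, the value of $v$ is a linear form in $\xi$ whose squared coefficients sum to at most $Cn^{-\eta}$. Since $\#\mathcal N\le n^C$, Hoeffding's inequality gives $\max_{\mathcal N}|v|\le n^{-\eta/4}$ with the stated probability. Then (A7) proves the claim.

On this event, comparing $\hat f$ with $v$ gives $\|v\|_n^2\le2\langle\xi,\hat f\rangle_n+n^{-4}$. Take expectations, and use Lemma A6(a) and the Cauchy–Schwarz inequality:

$$\frac{cD_d}{n}\le C\sqrt{\frac{D_d}{n}}\Big(\sqrt{\boldsymbol E\big[1_{\mathcal A}\|\hat f\|_\nu^2\big]}+n^{-2}\Big)+Cn^{-2}.$$

Hence $\boldsymbol E[1_{\mathcal A}\|\hat f\|_\nu^2]\ge cD_d/n$. For (1) this is the required bound.

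*Step 4: clipping and larger degrees.* In (2) and (3), we have $\hat f(\boldsymbol x)=\sum_la_l(\boldsymbol x)\xi_l$ with weights depending only on the inputs. The minimizer in (2) is almost surely unique, because $\nu$ gives no mass to the zero set of a nonzero polynomial.

Put $Y(\boldsymbol x)=\sum_la_l(\boldsymbol x)^2$. The Paley–Zygmund inequality for sums of random signs gives

$$\boldsymbol E\|f_{\boldsymbol z}\|_\nu^2\asymp\boldsymbol E\int\min(1,Y)\,d\nu.\tag{A9}$$

Apply Lemma A6(b) to the fits of data vectors of Euclidean norm one. This shows that $Y\le Cn^{-\eta}\le1$ on $\boldsymbol K$ when $\mathcal A$ occurs. By Step 3, the right side of (A9) is therefore at least $cD_d/n$.

In (2), $Y(\boldsymbol x)=\sup_{p\in\mathcal H_d\setminus\{0\}}p(\boldsymbol x)^2/\sum_lp(\boldsymbol x_l)^2$, which increases with $d$. In (3), $Y(\boldsymbol x)=|(\boldsymbol G+n\lambda I)^{-1}\boldsymbol g_{\boldsymbol x}|^2$, where $\boldsymbol G$ is the kernel matrix and $\boldsymbol g_{\boldsymbol x}$ is the vector of kernel values at $\boldsymbol x$. This increases as $\lambda$ decreases. So (A9) gives $\mathcal R(n,d')\ge cD_d/n$ for all $d'\ge d$.

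Finally, since $D_d\ge1$, the bound $\mathcal R(n,d)\ge cD_d/n$ absorbs the term $Cn^{-3}$ of Step 1. Thus $\mathcal R(n,d)\ge c(\mathcal B_d+D_d/n)$ for all three algorithms. □
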